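# On the Complexity of Good Policies for Randomly Generated MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning problem can have simple dynamics and a very complicated optimal policy. Dong et al. (2020) proved this for a hand-built Markov decision process (MDP) tuned to the horizon. They observed the same effect for randomly generated piecewise-linear dynamics and left its analysis open. We analyze their uniform random generator when the number $k$ of linear pieces is a large constant, *independent of the horizon* $H$. With probability tending to one as $k$ grows, the optimal $Q$-function has $e^{\Omega(H)}$ pieces. Our main result shows that approximation does not remove the difficulty: at long horizons, every policy whose reward per step is within $\varepsilon$ of optimal has $\exp(\Omega(\varepsilon^{-1/2}))$ pieces. The proofs use a witness of chaos that is drawn once and reused at every time step, and they treat the tree of action sequences as a branching random walk.

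## 1 Introduction

A model-based agent represents the dynamics of its environment and plans with them. A model-free agent represents a policy or a $Q$-function directly. The dynamics describe a single step, whereas the optimal policy depends on their repeated compositions, so the second kind of agent may need a much larger network.

Dong et al. (2020) made this precise on the state space $[0,1]$. For each effective horizon $H$ they built an MDP with transitions $2x \bmod 1$ and $2x+2^{-H}\bmod 1$, in which near-optimal policies have exponentially many pieces. The example changes with $H$ and relies on an exponentially small parameter. It therefore says little about ordinary environments.

> *Do typical MDPs with simple dynamics require complicated policies?*

We approach this question through an idea of Chatziafratis, Panageas, Sanford and Stavroulakis (2022), who studied recurrent networks at initialization. Such a network applies the *same* random map at every step. A single property of the draw, namely two intervals whose images cover both of them, then forces chaos and exponentially many linear regions under iteration. Their setting has no actions or rewards, but a random MDP also reuses its randomness, and we show that the same principle applies.

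### 1.1 Two Motivating Behaviors of Random MDPs

**Oscillating $Q$-functions.** Dong et al. sampled dynamics with a few random kinks and solved the resulting MDPs at horizon 10. The solutions were often far more complicated than the dynamics. For their uniform generator, called RAND, 8.6% of the optimal policies had more than 100 pieces. They inferred that such MDPs do not form a null set, and remarked that an analysis of random dynamics "perhaps requires deep math".

> *Does a random MDP provably have an exponentially complicated $Q$-function?*

**Persistence under Approximation.** In the same study, trained networks fell short of the optimal reward on a randomly generated instance, and planning helped. Oscillations alone cannot explain this, since they may occur on a negligible set of states.

> *Must every simple policy lose reward from a uniformly random initial state?*

We answer both questions affirmatively for RAND with sufficiently many pieces.

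## 2 Our Main Results

**Definition 2.1 (Random MDP).** The family $\mathrm{RAND}(k)$ is defined as follows.

- *States and actions:* the state is $x\in[0,1]$ and the action is $a\in\{0,1\}$.
- *Dynamics:* $x_{t+1}=f_{a_t}(x_t)$. The maps $f_0,f_1$ are independent. Each has knots at $0$, $1$ and $k-1$ independent uniform points. It takes independent $\mathrm{Unif}[0,1]$ values at its knots and is affine between them.
- *Reward:* the return over horizon $H$ is $x_0+\dots+x_{H-1}$.

Each $f_a$ is a ReLU network with one hidden layer of $k$ units. Let $V_H^*(x)$ be the best return from $x$, and let $Q_H^*(x,a)$ be the best return when the first action is $a$.

**Definition 2.2 (Pieces and Loss).** A policy is a sequence of maps $\pi_t:[0,1]\to\{0,1\}$. It has *$P$ pieces* if each $\pi_t$ is constant on the members of some partition into at most $P$ intervals. If its return is $V_H^\pi$, its loss is
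$$\mathrm{Loss}_H(\pi)=\int_0^1\big(V_H^*-V_H^\pi\big)\,dx .$$

**Theorem 2.3 (Oscillating $Q$-functions).** There is an absolute constant $\alpha>0$, and there are $c,H_0>0$ depending only on $k$, such that the following holds with probability tending to one as $k\to\infty$. For all $H\ge H_0$ and both actions $a$, every piecewise affine $g$ with $\sup|g-Q_H^*(\cdot,a)|<\alpha H$ has at least $e^{cH}$ pieces.

**Theorem 2.4 (Simple Policies Lose Reward).** Let $\eta>0$ and $k\ge k_0(\eta)$. There are $c,H_0>0$, depending only on $k$ and $\eta$, with the following properties. Both statements hold simultaneously for all policies with $P\le\exp\big(c(H/\log H)^{1/4}\big)$ pieces.

- **(a) (One horizon)** For each $H\ge H_0$, with probability at least $1-\eta$,
$$\mathrm{Loss}_H(\pi)\ge \frac{cH}{\log^2(2P)}.$$
- **(b) (One draw, all horizons)** With probability at least $1-\eta$, for all sufficiently large $H$,
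$$\mathrm{Loss}_H(\pi)\ge \frac{cH}{\log^2H\,\log^2(PH)}.$$

The policy may depend arbitrarily on the MDP, so the bound applies to every training algorithm. In particular, constant-depth ReLU networks of size $\mathrm{poly}(H)$ lose $\Omega(H/\log^2H)$, while exact planning with the $2k$-unit model loses nothing.

**Techniques.** Theorem 2.3 follows from a horseshoe placed in the high-reward region, together with a large deviation bound. Theorem 2.4 needs a richer witness, which we collect in Lemma 3.1.

For intuition, suppose that each action led to a fresh random state. The returns of the $2^H$ action sequences would then form a branching random walk, whose best path gains some amount $v$ per step. A policy with $P$ pieces cannot concentrate the state by more than a factor $\mathrm{poly}(P)$, so it rarely gains more than $O(\log P)$ on this pace over a time window. To keep up, it must stay in a tube of width $O(\log P)$, which costs order $1/\log^2P$ per step. Our task is to justify this picture when there is no fresh randomness at all.

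### 2.1 Further Related Works

The closest work is Dong et al. (2020). For their designed, discounted instance they obtain a stronger rate: $e^{\Omega(H)}$ pieces for a constant-factor approximation. Our results concern the random, undiscounted model of their experiments. Zhu, Huang and Russell (2023) and Feng and Zhong (2023) prove circuit complexity separations for MDPs built to encode hard computations. Wang, Herbert and Gao (2023) relate chaos to the roughness of policy optimization objectives. Chatziafratis et al. (2020) derive depth–width tradeoffs from periodic points.

Several classical ideas enter the proofs. The speed $v$ is the analogue of the branching random walk speed (Biggins, 1976). The inverse-square-logarithmic slowdown is the effect found by Brunet and Derrida (1997) and proved for independent increments by Bérard and Gouéré (2010). Karp and Pearl (1983) and Pemantle (2009) study search in trees with independent rewards. We also use variation estimates in the style of Lasota and Yorke (1973), the spectral method of Guivarc'h and Hardy (1988), and parameter transversality as in Peres and Solomyak (1996) and Tsujii (2001).

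## 3 Preliminaries

**The Limiting Random Walk.** A uniform point between two independent uniform points has density
$$\rho(y)=-2y\log y-2(1-y)\log(1-y).$$
Put $\Lambda(z)=2\int e^{zx}\rho(x)\,dx$ and $\psi_\infty=\log\Lambda$. The function $z\psi_\infty'-\psi_\infty$ equals the relative entropy of the tilted law with respect to $\rho$, minus $\log2$. It increases strictly from $-\log 2$ to $\infty$ on $[0,\infty)$, so it has a unique zero $\beta_\infty$. Set
$$v_\infty=\psi_\infty'(\beta_\infty)<1,\qquad \alpha=(1-v_\infty)/5,$$
and fix $B$ with $1/B<\beta_\infty<B-1$.

**A Witness of Chaos.** A *branch* $e$ is an affine piece of $f_0$ or $f_1$. Its closed domain $I_e$ is its *cell*, and $\lambda_e$ is the absolute value of its slope. The branch and its cell are *flat* if $\lambda_e\le k^{0.1}$, and *steep* otherwise.

Put $\kappa=k^3$. The knots are *regular* if all cells have length in $[1/\kappa,k^{-0.99}]$ and at most $k^{0.82}$ cells are shorter than $k^{-1.2}$. All slopes are then at most $\kappa$.

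Define the transfer operator $T$ by
$$\int (T\varphi)\,g=\sum_{a}\int\varphi\cdot(g\circ f_a).$$
It is a sum over branches, and $T^{\rm st}$ denotes the part due to steep branches.

**Lemma 3.1.** With probability tending to one as $k\to\infty$, the knots are regular and the following hold.

- **(T1)** $\min_e\lambda_e\ge1/\log k$ and $\sum_e\lambda_e^{-1}\le\log^2k$.
- **(T2)** For every interval $J$ with $|J|\le k^{-0.1}$, the steep branches whose cells meet $J$ satisfy $\sum\lambda_e^{-1}\le k^{-1/30}$.
- **(T3)** $\big\|T^{\rm st}1_J-2|J|\rho\big\|_1\le k^{-1/6}$ for every interval $J\subset[0,1]$.
- **(T4)** If $z$ is an endpoint of a flat cell, then $f_0(z)$ and $f_1(z)$ are at distance at least $k^{-0.3}$ from every flat cell.
- **(T5)** If $e$ is flat, every other branch whose cell is within $k^{-0.99}$ of $I_e$ has absolute slope in $[k^{0.8},k^{1.2}]$.
- **(T6)** Each $f_a$ has two disjoint cells inside $Y=[1-\alpha,1-\alpha/2]$ whose images contain $Y$.

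We call such an MDP *typical*. The proof is in Appendix A.1. None of these conditions mentions the horizon.

By (T4), the image of a flat branch misses all flat cells. Hence no trajectory uses two flat branches in a row. With $\gamma=k^{1/25}$, the product $D_n$ of the first $n$ absolute slopes along any trajectory therefore satisfies
$$D_n\ge\frac{\gamma^{n-1}}{\log k},\qquad \sum_{n\ge0}D_n^{-1}\le2\log k. \tag{1}$$

**Counting Trajectories.** We extend functions on $[0,1]$ by zero, identify those that agree almost everywhere, and use the norm
$$\|\varphi\|=k^{-1/8}\operatorname{Var}\varphi+\|\varphi\|_1,$$
where $\operatorname{Var}$ is total variation. Note that $\|\varphi\|_\infty\le\frac12\operatorname{Var}\varphi$.

For numbers $\beta,v$, put
$$\mathcal L_s\varphi=T\big(e^{(\beta+s)(x-v)}\varphi\big).$$
For an initial state $x$ and an action word $u$, put $X_n=\sum_{t<n}(x_t-v)$. We write $f_u$ for the corresponding composition of maps. Iterating the definition of $T$ gives
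$$\sum_{u\in\{0,1\}^n}\int\varphi\,e^{(\beta+s)X_n}\,dx=\int\mathcal L_s^n\varphi .$$
Products of operators with different $s$ give the analogous formula with time-dependent weights.

Until the end of Section 4, $k$ is large and fixed. Positive constants $c,C$ depend only on $k$ unless stated otherwise, and may change between lines.

**Lemma 3.2.** For every typical MDP there are $\beta\in[1/B,B]$, $v\in[0,1-4\alpha]$ and a probability density $h$ with $\|h\|\le C$ such that:

1. $\|\mathcal L_s^n\|\le Ce^{Cns^2}$ and $\|\mathcal L_{is}^n\|\le Ce^{-cns^2}$ for real $|s|\le c$;
2. $\|T^n\varphi-2^nh\int\varphi\|\le C\|\varphi\|$;
3. $\int\mathcal L_0^nh\ge c$ for $n\ge C$.

The proof is in Appendix A.2. By Markov's inequality, for all $n$ and all real $y$,
$$\sum_{u\in\{0,1\}^n}\big|\{x:X_n\ge y\}\big|\le Ce^{-\beta y}. \tag{2}$$

**Lemma 3.3.** In a typical MDP, the following hold for every interval $J\subset[0,1]$.

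1. If $|J|\le\kappa^{-m}$ and $u$ has length $t\le m$, then $f_u$ has at most $2^t$ affine pieces on $J$.
2. $\int\mathcal L_0^j(T/2)^{j'}1_J\le C|J|^c$ for all $j,j'\ge0$.

*Proof.* Before time $m$, the image of $J$ has length at most $1/\kappa$. Its interior contains at most one knot of each map, which proves the first claim.

For the second, take the largest $m$ with $|J|\le\kappa^{-m}$. It suffices to prove the bound $C2^{-m}$. On nonnegative functions, both $\mathcal L_0$ and $T/2$ are dominated by $e^BT$. If $j+j'\le m$, the integral is at most $(2e^B/\kappa)^m\le2^{-m}$.

Otherwise, note that $T^m1_J$ is a sum of at most $4^m$ multiples of indicators, each of height at most $C\gamma^{-m}$. The first $m$ factors thus produce a function bounded by $C(4e^B/\gamma)^m\le C2^{-m}$. The remaining product has bounded norm by Lemma 3.2. ∎

## 4 Persistence of Complexity under Approximation

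### 4.1 A Horseshoe with High Reward

Property (T6) is the covering condition used by Chatziafratis et al. (2022). It gives a point of period 3, and hence chaos in the sense of Li and Yorke (1975). Here it also gives many unusually profitable initial states.

*Proof of Theorem 2.3.* Fix a typical MDP and an action $a$. By (T6) and the intermediate value theorem, every sequence of the two cells is followed by some orbit of $f_a$. The initial point of such an orbit has $Q_H^*(x,a)\ge(1-\alpha)H$.

Choose one such point for each of the $2^n$ possible choices of the first $n$ cells. The two cells are at least $1/\kappa$ apart and $f_a$ is $\kappa$-Lipschitz, so the chosen points are at least $\kappa^{-n}$ apart.

By (2), the set where $V_H^*\ge(1-3\alpha)H$ has measure at most $Ce^{-\beta\alpha H}$. This is less than $\kappa^{-n}$ for $n=\lfloor cH\rfloor$ and large $H$. Between any two chosen points there is therefore a point with $Q_H^*(x,a)<(1-3\alpha)H$.

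The function $g$ exceeds $(1-2\alpha)H$ at the chosen points and is below that level at the intermediate points. No affine piece of $g$ can contain two chosen points, so $g$ has at least $2^n$ pieces. ∎

### 4.2 Simple Policies Fall Behind

*Proof Sketch of Theorem 2.4.* We compare both simple policies and optimal planning with the benchmark $vH$. There are three obstacles.

1. *(Null sets)* The horseshoe has measure zero, so we must work with other trajectories.
2. *(Steering)* A policy might gradually concentrate the state on exceptionally good points.
3. *(Shared randomness)* All action words use the same two maps. Their sets of good initial states might overlap so heavily that their union is tiny.

Lemma 3.2 handles the first obstacle by measuring trajectories with Lebesgue measure. Lemma 4.1 handles the second. For the third, we show that changing a suitable knot value moves two such sets at different speeds, so they overlap little for most draws.

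**Lemma 4.1.** In a typical MDP, run a policy with $P$ pieces from a uniform initial state. The density of $x_t$ is at most $(2P)^C$ for every $t$.

*Proof.* Consider $m$ consecutive steps and an interval $J$ with $|J|\le\kappa^{-m}$. For each word $u$ of length $t<m$, cut every affine piece of $f_u$ on $J$ at the preimages of knots and of the policy's switching points at that step. Each piece receives at most $P+1$ interior cuts. By Lemma 3.3, the $m$-step map induced by the policy has at most
$$1+(P+1)\sum_{t<m}4^t\le4^mP$$
affine pieces on $J$.

Let $\mathcal A$ push densities forward through these steps. By (1), $\operatorname{Var}(\mathcal A1_J)\le CP(4/\gamma)^m\le1$ for $m=\lceil C\log(2P)\rceil$. Subdividing an arbitrary interval $J$ gives $\operatorname{Var}(\mathcal A1_J)\le1+\kappa^m|J|$. Integrating over level sets, by the coarea formula, gives
$$\operatorname{Var}(\mathcal A\varphi)\le\tfrac12\operatorname{Var}\varphi+\kappa^m$$
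for every probability density $\varphi$.

At multiples of $m$, the density thus has variation at most $2\kappa^m$. Each intermediate step multiplies its supremum by at most $\sum_e\lambda_e^{-1}\le\kappa$. The density is therefore at most $\kappa^{2m}\le(2P)^C$. ∎

**Proposition 4.2.** In a typical MDP, let $\pi$ have $P$ pieces. If $n\ge C\log(2P)$ is an integer and $H\ge Cn^3$, then
$$\int\big(V_H^\pi-vH+cH/n^2\big)_+\,dx\le4He^{-n}.$$

*Proof.* All state densities are at most $e^n$. So the probability of an event in a time window is at most $e^n$ times the Lebesgue measure of its initial states, summed over all action words.

Call the sum of $x_t-v$ over a window its *gain*. Put $\Gamma=3B$. By (2), any fixed window has gain above $\Gamma n$ with probability at most $Ce^{-2n}$.

Consider a window of $q=\lceil B+3\rceil n$ blocks, each of length $r=An^2$, where $A$ is a large integer constant. Let $Y_1,\dots,Y_q$ be the block gains. Except with probability $Cq^2e^{-2n}$, every union of consecutive blocks has gain at most $\Gamma n$. If the total gain is also at least $-n$, subtracting the gains before and after block $j$ shows that $|Y_j|\le3\Gamma n$ for every $j$.

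To bound this last event, use
$$g(y)=2\left(\frac{\sin(y/(3\Gamma n))}{y/(3\Gamma n)}\right)^2=\int e^{isy}\hat g(s)\,ds .$$
This function is nonnegative and is at least 1 for $|y|\le3\Gamma n$. Moreover $0\le\hat g\le3\Gamma n$, with support in $|s|\le2/(3\Gamma n)$. By Lemma 3.2, the operator $G=\int\hat g(s)\mathcal L_{is}^r\,ds$ has norm at most $Cn/\sqrt r$, which is at most $1/e$ for large $A$. Hence
$$
\Pr\Big[\sum_jY_j\ge-n,\ \max_j|Y_j|\le3\Gamma n\Big]
\le e^{(1+\beta)n}\sum_u\int\prod_je^{\beta Y_j}g(Y_j)\,dx
=e^{(1+\beta)n}\int G^q1\le Ce^{-2n}.
$$

So a window of length $M=qr=\Theta(n^3)$ has gain at most $-n$, except with probability $e^{-n}$. Split the horizon into such windows and a remainder. The remainder has gain at most $\Gamma n$, except with probability $e^{-n}$.

For $H\ge2(\Gamma+1)M$, these bounds sum to at most $-nH/(2M)$. Each failure adds at most $2M$. The expected total addition is at most $(H/M+1)\,2Me^{-n}\le4He^{-n}$. ∎

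### 4.3 Planning Keeps Up

Fix regular knots, and let $\theta\in[0,1]^{2k+2}$ list the values at the knots. Consider a trajectory $x_0,\dots,x_n$ with prescribed branches, of signed slopes $\sigma_0,\dots,\sigma_{n-1}$. Let $p_{a,z}$ be the hat function of a knot $z$ of $f_a$: it is affine on the cells of $f_a$, equals 1 at $z$, and vanishes at the other knots.

Vary the value $f_a(z)$ while holding the branches and the endpoint $x_n$ fixed. Differentiating $x_{t+1}=f_{a_t}(x_t)$ gives
$$\partial_{a,z}x_0=-\sum_{t<n}\frac{1[a_t=a]\,p_{a,z}(x_t)}{\sigma_0\cdots\sigma_t}. \tag{3}$$

**Lemma 4.3 (Transversality).** In a typical MDP, suppose two trajectories have different first actions and $|x_0-x_0'|\le k^{-2}$. Then $|\partial_{a,z}x_0-\partial_{a,z}x_0'|\ge k^{-4}$ for some $(a,z)$.

*Proof.* Let $A_t,A_t'$ be the reciprocals of the products of the first $t$ absolute slopes, set to zero beyond the end of a trajectory. By symmetry, assume that $A_1\ge A_1'$ and that the first trajectory begins with a branch $e$ of $f_0$.

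For an endpoint $z$ of $I_e$, the difference of the derivatives $\partial_{0,z}$ is $\pm A_1p_{0,z}(x_0)$ plus a remainder from later steps. By (1), we have two bounds on the absolute value of the remainder.

- (i) It is at most $2(A_2+A_2')\log k$.
- (ii) It is at most $4A_1\log k/\lambda$ if all branches of $f_0$ incident to $z$ have absolute slope at least $\lambda$.

Let $z$ be the endpoint nearer to $x_0$, so that $p_{0,z}(x_0)\ge1/2$.

*Case 1: no branch of $f_0$ incident to $z$ is flat.* Apply (ii) with $\lambda=k^{0.1}$.

*Case 2: $e$ is flat.* The next branch is steep, so $A_2\le k^{-0.1}A_1$. By (T5), $A_2'\le k^{-0.8}\log k\le k^{-0.1}A_1$. Apply (i).

*Case 3: the other branch at $z$ is flat and $|x_0-z|\le k^{-1.6}$.* By (T5), $x_1$ and $x_1'$ are within $2k^{-0.4}$ of $f_0(z)$ and $f_1(z)$ respectively. By (T4), neither lies in a flat cell. Thus $A_2+A_2'\le2k^{-0.1}A_1$, and (i) applies.

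*Case 4: the other branch at $z$ is flat and $|x_0-z|>k^{-1.6}$.* Use the other endpoint $z'$ of $I_e$, for which $p_{0,z'}(x_0)\ge k^{-0.61}$. By (T5), bound (ii) applies at $z'$ with $\lambda=k^{0.8}$.

In every case the remainder is at most half the leading term. The difference is therefore at least $k^{-0.61}A_1/2\ge k^{-4}$. ∎

**Proposition 4.4.** Fix regular knots, $H\ge C$ and $R\ge1$. Outside a set of $\theta$ of probability at most $1/R$, every typical MDP has a set of initial states of measure at least $c/R$ on which
$$V_{H'}^*\ge vH'-C\sqrt{H\log H}\qquad\text{for all }H'\le H.$$

*Proof.* Put
$$b=A\sqrt{H\log H},\qquad\delta=2^{-\lceil A'b\rceil},\qquad m=\lceil A''b\rceil .$$
The constants $A,A',A''$ are chosen large, in this order. In particular, with $c$ the exponent in Lemma 3.3,
$$\delta^c\le e^{-3Bb},\qquad2^m\ge He^{3Bb}/\delta. \tag{4}$$
We count trajectories that move freely for $m$ steps and then stay within about $b$ of the pace $v$.

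Partition the parameter space into cubes of side $\delta$. It suffices to prove the claim conditionally on each cube containing a typical parameter. In such a cube, choose a typical $\theta_0$ whose value of $v$ is within $1/H$ of the supremum over the typical parameters in the cube. From now on $v,\beta,h,T,\mathcal L_s$ refer to $\theta_0$. Using this $v$ costs at most 1 in the conclusion.

**Step 1: stable families of trajectories.** A *tile* of length $n\le H$ consists of a sequence of $n$ branches and a dyadic interval $K\subset[0,1]$ of length $\delta$. For $\theta$ in the cube and $w\in K$, set $x_n(\theta,w)=w$. Define the earlier $x_t(\theta,w)$ by inverting the affine extensions of the branches.

Within the cube, each slope changes by at most $2\kappa\delta$. Products of at most $H$ slopes therefore change by a factor $1+O(H\delta)$, which lies in $[1/2,2]$.

Suppose the tile contains an actual $\theta_0$-trajectory $(x_t)$. The maps change by at most $\delta$, so the errors $d_t=|x_t(\theta,w)-x_t|$ satisfy $d_n\le\delta$ and $d_t\le(d_{t+1}+\delta)/|\sigma_t(\theta)|$. By (1),
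$$|x_t(\theta,w)-x_t|\le C_0\delta\qquad\text{for all }t,\theta,w. \tag{5}$$

Call a tile $\tau$ *stable* if $x_t(\theta,w)$ lies in the interior of its prescribed cell for all $t<n$, $\theta$ and $w$. All these sequences are then actual trajectories. Their initial states form an interval $I_\tau(\theta)$, whose length is within a factor 2 of $\ell_\tau=|I_\tau(\theta_0)|$.

Let $U$ be the closed $C_0\delta$-neighborhood of the knots. By (5), a $\theta_0$-trajectory that avoids $U$ before its final state lies in a stable tile.

Let $\mathcal T_0$ consist of the stable tiles of length $H-m$ that contain a $\theta_0$-trajectory with $\max_j|X_j|\le b$. By (5), all trajectories in these tiles satisfy $\max_j|X_j|\le b+1$, for every $\theta$ in the cube. Let $\mathcal T$ consist of the stable tiles of length $H$ whose last $H-m$ steps form a tile in $\mathcal T_0$. Define
$$N(x,\theta)=\sum_{\tau\in\mathcal T}1[x\in I_\tau(\theta)].$$
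If $N(x,\theta)>0$, then $V_{H'}^*(x)\ge vH'-m-b-1$ for all $H'\le H$. It remains to bound the measure of $\{N>0\}$ from below.

**Step 2: the first moment.** Put
$$Z=\sum_{\xi\in\mathcal T_0}1_{I_\xi(\theta_0)},\qquad p=\int hZ,\qquad\mu=\sum_{\tau\in\mathcal T}\ell_\tau .$$

Give $\theta_0$-trajectories of length $H-m$ the measure $h(x)e^{\beta X_{H-m}}dx$, summed over words. Its total mass is at least $c$ by Lemma 3.2(3). For small $s>0$, the mass of $\{\pm X_j>b\}$ is at most
$$e^{-sb}\int\mathcal L_0^{H-m-j}\mathcal L_{\pm s}^jh\le Ce^{-sb+CHs^2}.$$
Taking $s=b/(2CH)$ and $A$ large makes this at most $H^{-2}$. The mass of $\{x_j\in U\}$ is
$$\int\mathcal L_0^{H-m-j}\big(1_U\,\mathcal L_0^jh\big)\le C\delta^c,$$
by Lemma 3.3 and the bound $\|\mathcal L_0^jh\|_\infty\le C$. After removing these events for all $j$, a constant mass remains. On it $e^{\beta X_{H-m}}\le e^{\beta b}$, so
$$p\ge ce^{-\beta b}. \tag{6}$$

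For every $\varphi\ge0$ we also have
$$\int\varphi Z\le e^{\beta(b+1)}\int\mathcal L_0^{H-m}\varphi. \tag{7}$$
The trajectories of length $H$ with suffix in $\mathcal T_0$ have total Lebesgue measure $\int(T^m1)Z$. By Lemma 3.2(2) and (7), this is at least $2^mp-Ce^{\beta b}$. Those that visit $U$ at a given time $t<m$ have measure
$$\int T^{m-t}\big(1_U\,T^t1\big)\,Z\le C2^me^{\beta b}\delta^c,$$
by (7) and Lemma 3.3. All the others lie in tiles of $\mathcal T$, by (5). Using (4) and (6), we obtain
$$\mu\ge2^{m-1}p. \tag{8}$$

**Step 3: overlaps.** Let $\xi,\xi'$ be stable tiles with different first actions. We claim that, for $\theta$ uniform in the cube,
$$\mathbb E\,|I_\xi(\theta)\cap I_{\xi'}(\theta)|\le C\ell_\xi\ell_{\xi'}/\delta. \tag{9}$$

We may assume that the intervals meet for some $\theta$. By (5), they then lie within $C\delta$ of each other at $\theta_0$. Let $\Delta(\theta)$ be the difference of their midpoints. By Lemma 4.3, some partial derivative of $\Delta$ has magnitude at least $k^{-4}$ at $\theta_0$. By (1), (3) and (5), this derivative changes by $O(H\delta)$ across the cube. It therefore keeps its sign and has magnitude at least $k^{-4}/2$ throughout.

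The intervals meet only if $|\Delta|\le2\max(\ell_\xi,\ell_{\xi'})$. Integrating in the chosen coordinate, this has probability at most $C\max(\ell_\xi,\ell_{\xi'})/\delta$. The intersection has length at most $2\min(\ell_\xi,\ell_{\xi'})$, which proves (9).

**Step 4: the second moment.** Distinct stable tiles with the same action word overlap in a null set. Consider $\tau,\tau'\in\mathcal T$ whose actions first differ at time $t$ and whose intervals meet for some $\theta$. They share their first $t$ branches. Let $\xi,\xi'$ be their suffixes from time $t$. Pulling (9) back through the common branches gives
$$\mathbb E\,|I_\tau(\theta)\cap I_{\tau'}(\theta)|\le C\ell_\tau\ell_{\xi'}/\delta .$$

Fix $\tau$ and $t$. Then $\xi'$ determines $\tau'$. By (5), all the relevant intervals $I_{\xi'}(\theta_0)$ lie in one interval $J$ of length at most $C\delta$.

If $t\ge m$, trajectories in $\xi'$ have gain at least $-2b-2$, so (2) gives $\sum_{\xi'}\ell_{\xi'}\le Ce^{2\beta b}$. If $t<m$, Lemma 3.2(2) and (7) give
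$$\sum_{\xi'}\ell_{\xi'}\le\int(T^{m-t}1_J)\,Z\le C\delta\,2^{m-t}p+Ce^{\beta b}.$$
Sum over $t$ and $\tau$, and add the diagonal terms. By (4), (6) and (8),
$$\mathbb E\int N^2dx\le C\mu\big(1+2^mp+He^{2\beta b}/\delta\big)\le C\mu^2 .$$

By Markov's inequality, $\int N^2dx\le CR\mu^2$ outside a fraction $1/R$ of the cube. For every $\theta$ in the cube, $\int N\,dx\ge\mu/2$. Cauchy–Schwarz now gives $|\{x:N(x,\theta)>0\}|\ge c/R$. ∎

### 4.4 The Gap

*Proof of Theorem 2.4.* Suppose the MDP is typical and satisfies the conclusion of Proposition 4.4. Take $n=\lceil C\log(2PR)\rceil$, and suppose that $n$ is at most a sufficiently small constant times $(H/\log H)^{1/4}$. Then Proposition 4.2 applies, and its term $cH/n^2$ is at least twice the term $C\sqrt{H\log H}$ in Proposition 4.4.

Since $V_H^*\ge V_H^\pi$ everywhere, we may integrate over only the initial states supplied by Proposition 4.4. This gives
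$$\mathrm{Loss}_H(\pi)\ge\frac{cH}{Rn^2}-4He^{-n}\ge\frac{cH}{2Rn^2}, \tag{10}$$
where the last step holds when the constant in the definition of $n$ is large.

Choose $k_0$ so that the MDP is typical with probability at least $1-\eta/2$. For (a), take $R=2/\eta$ in (10).

For (b), apply Proposition 4.4 at horizon $2^j$ with $R=j^2$. By Borel–Cantelli, almost every typical MDP satisfies its conclusion for all large $j$. For $2^{j-1}<H\le2^j$, bound (10) then holds with $R=O(\log^2H)$ and $n=O(\log(PH))$.

In both parts, the assumed bound on $P$ gives the required bound on $n$ for large $H$. ∎

**Corollary 4.5.** Let $\varepsilon$ be sufficiently small and $H/\log H\ge\varepsilon^{-2}$. On the event of Theorem 2.4(a), the following hold with constants depending on $k$ and $\eta$.

1. A policy with loss at most $\varepsilon H$ has $\exp(\Omega(\varepsilon^{-1/2}))$ pieces.
2. A policy with loss at most 1, in particular an optimal policy, has $\exp(\Omega((H/\log H)^{1/4}))$ pieces.
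3. If the greedy policy of ReLU networks with $L$ hidden layers of width $w$ has loss at most $\varepsilon H$, then $L\log(w+1)=\Omega(\varepsilon^{-1/2})$.
4. If $d$-step lookahead with the true model and a terminal value function of $P_0$ affine pieces has loss at most $\varepsilon H$, then $d+\log P_0=\Omega(\varepsilon^{-1/2})$.

Ties are broken in a fixed order, and the networks may differ between time steps.

*Proof.* The first two claims follow by solving Theorem 2.4(a) for $P$.

For the third, each hidden layer multiplies the number of affine pieces by at most $w+1$. The greedy policy thus has at most $2(w+1)^L$ pieces.

For the fourth, each of the $2^d$ action words has a score with at most $k^dP_0$ affine pieces. On each interval of their common refinement, the set on which a given word is chosen is an interval. The policy therefore has $O((4k)^dP_0)$ pieces. ∎

## Conclusion

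Complicated good policies do not require an MDP designed for the horizon. They arise for most draws of a fixed-size piecewise-linear model, because a few properties of one random step govern all later steps.

Our results are asymptotic. They require a large constant $k$, and do not cover the very small instances simulated by Dong et al. We also do not claim that the exponents $1/2$ and $1/4$ in Corollary 4.5 are optimal.

## References

- J. Bérard and J.-B. Gouéré (2010). Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.* 298.
- J. D. Biggins (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Adv. Appl. Probab.* 8.
- É. Brunet and B. Derrida (1997). Shift in the velocity of a front due to a cutoff. *Phys. Rev. E* 56.
- V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang (2020). Depth-width trade-offs for ReLU networks via Sharkovsky's theorem. *ICLR*.
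- V. Chatziafratis, I. Panageas, C. Sanford and S. A. Stavroulakis (2022). On scrambling phenomena for randomly initialized recurrent networks. arXiv:2210.05212.
- K. Dong, Y. Luo, T. Yu, C. Finn and T. Ma (2020). On the expressivity of neural networks for deep reinforcement learning. *ICML*; arXiv:1910.05927.
- G. Feng and H. Zhong (2023). Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. arXiv:2312.17248.
- Y. Guivarc'h and J. Hardy (1988). Théorèmes limites pour une classe de chaînes de Markov et applications aux difféomorphismes d'Anosov. *Ann. Inst. H. Poincaré Probab. Statist.* 24.
- R. M. Karp and J. Pearl (1983). Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21.
- A. Lasota and J. A. Yorke (1973). On the existence of invariant measures for piecewise monotonic transformations. *Trans. Amer. Math. Soc.* 186.
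- T.-Y. Li and J. A. Yorke (1975). Period three implies chaos. *Amer. Math. Monthly* 82.
- R. Pemantle (2009). Search cost for a nearly optimal path in a binary tree. *Ann. Appl. Probab.* 19.
- Y. Peres and B. Solomyak (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Math. Res. Lett.* 3.
- M. Tsujii (2001). Fat solenoidal attractors. *Nonlinearity* 14.
- T. Wang, S. Herbert and S. Gao (2023). Fractal landscapes in policy optimization. arXiv:2310.15418.
- H. Zhu, B. Huang and S. Russell (2023). On representation complexity of model-based and model-free reinforcement learning. arXiv:2310.01706.

## A Omitted proofs

In this appendix, $O(\cdot)$ hides absolute constants and $o(1)$ refers to $k\to\infty$.

### A.1 Proof of Lemma 3.1

A spacing of the random knots is shorter than $s$ with probability at most $ks$, and longer than $s$ with probability $(1-s)^{k-1}$. Union bounds and Markov's inequality show that the knots are regular with probability $1-o(1)$. Condition on regular knots.

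We have $\sum_e|I_e|=2$, and $\lambda_e$ has density at most $2|I_e|$ on $[0,\kappa]$. Each branch shares knot values with at most two others. The variance of a sum of functions of individual branches is therefore at most three times the sum of their second moments. This also holds for $L^2$-valued functions.

**(T1).** The probability that some $\lambda_e<1/\log k$ is at most $4/\log k$. Also
$$\mathbb E\sum_e\lambda_e^{-1}1[\lambda_e\ge1/\log k]=O(\log k).$$
Markov's inequality completes the argument.

**(T2).** Take $O(k^{0.1})$ intervals of length $2k^{-0.1}$ such that every $J$ in question lies in one of them. For each, the sum in (T2) has mean $O(k^{-0.1}\log k)$. Its variance is $O(k^{-0.2})$, since $\mathbb E[\lambda_e^{-2};\,e\text{ steep}]\le2|I_e|k^{-0.1}$. Chebyshev's inequality and a union bound give failure probability $O(k^{1/15-0.1})$.

**(T3).** A complete cell $I_e\subset J$ contributes to $T1_J$ the indicator of its image divided by $\lambda_e$. This contribution has mean $|I_e|\rho$. Discarding it when $e$ is flat changes the mean by at most $2k^{0.1}|I_e|^2$ in $L^1$. What remains has expected squared $L^2$ norm
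$$|I_e|\,\mathbb E[\lambda_e^{-1};\,e\text{ steep}]=O(|I_e|^2\log k).$$
Partial cells contribute $O(k^{-0.99})$ in $L^1$.

For fixed $J$, the error in (T3) therefore exceeds $k^{-1/5}$ with probability $O(k^{-0.59}\log k)$. Take a union bound over the intervals $[0,x]$ with $x$ in a grid of spacing of order $k^{-1/5}$. Since $T^{\rm st}$ has $L^1$ norm at most 2, taking differences and approximating endpoints gives error $O(k^{-1/5})$ for every $J$.

**(T4).** For a fixed point $z$ and action $a$, the value $f_a(z)$ and the increments across any one or two distinct branches have joint density at most 2. To see this, first expose the two knot values that determine $f_a(z)$. The value $f_a(z)$ has density at most 2, and its joint density with the increment of that branch is at most 1. Then expose the other values successively along each map, moving outward. Each new increment has conditional density at most 1.

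A branch $e$ is flat when its increment is at most $k^{0.1}|I_e|$ in absolute value. Summing over distinct pairs of branches and over single branches, the failure probability is
$$O\Big(k^{-0.3}\Big[\sum_{e\ne e'}k^{0.2}|I_e||I_{e'}|+\sum_ek^{0.1}|I_e|\Big]\Big)=O(k^{-0.1}).$$

**(T5).** The cells within $k^{-0.99}$ of a given cell have total length $O(k^{-0.99})$. Two distinct increments have joint density at most 1, by the same exposure argument. So the lower bound fails with probability $O(k^{0.1+0.8-0.99})$.

The upper bound can fail only if a flat cell lies within $k^{-0.99}$ of a cell shorter than $k^{-1.2}$. By regularity, this has probability $O(k^{0.1+0.82-0.99})$.

**(T6).** Each map has $\Omega(k^{0.99})$ pairwise disjoint cells inside $Y$. Independently for each, with probability $\alpha/4$, the left value is at most $1/2$ and the right value is at least $1-\alpha/2$. With probability $1-o(1)$, at least two cells of each map have this property. ∎

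### A.2 Proof of Lemma 3.2

**Reduction to a rank-one operator.** Suppose a real operator $\mathcal A$, bounded on $L^1$, satisfies
$$\|\mathcal A1_J\|\le r\|1_J\|=r\,(2k^{-1/8}+|J|)$$
for all intervals $J$. Then $\|\mathcal A\|\le2r$. This follows by applying the coarea formula to real and imaginary parts.

Write $T\varphi=2\rho\int\varphi+\mathcal E\varphi+\mathcal F\varphi$, where $\mathcal F=T-T^{\rm st}$. By (T3),
$$\|\mathcal E1_J\|\le2k^{-1/8}\sum_{e\text{ steep},\ I_e\cap J\ne\emptyset}\lambda_e^{-1}+O(k^{-1/8}|J|)+k^{-1/6}.$$
Use (T2) when $|J|\le k^{-0.1}$, and (T1) otherwise. This gives $\|\mathcal E\|\le k^{-1/50}$ for large $k$.

By (T1), $\|\mathcal F\|=O(\log^2k)$ and there are at most $k^{0.1}\log^2k$ flat branches. Hence
$$\|\mathcal F\varphi\|_1\le k^{-0.89}\log^2k\,\|\varphi\|_\infty\le k^{-1/2}\|\varphi\|.$$
Finally, (T4) gives $\mathcal F(e^{zx}\mathcal F\varphi)=0$.

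Fix a bounded complex neighborhood of $[0,B]$ on which $\operatorname{Re}\Lambda\ge3/2$. For $z$ in this neighborhood, multiplication by $e^{zx}$ has norm $O(1)$. Put
$$L_z\varphi=T(e^{zx}\varphi)=\rho\,\nu_z(\varphi)+\mathcal N_z\varphi,$$
where $\nu_z(\varphi)=2\int e^{zx}\varphi$ and $\mathcal N_z\varphi=(\mathcal E+\mathcal F)(e^{zx}\varphi)$. The bounds above give
$$\|\mathcal N_z\|=O(\log^2k),\qquad\|\mathcal N_z^2\|=o(1),\qquad\|\mathcal N_z\varphi\|_1=O(k^{-1/50})\|\varphi\|.$$

**The leading eigenvalue.** For $|w|\ge1/4$, the Neumann series defines $\mathcal R=(w-\mathcal N_z)^{-1}$, with norm $O(\log^2k)$. Since $w\mathcal R=I+\mathcal N_z\mathcal R$,
$$\|w\mathcal R\varphi-\varphi\|_1=O(k^{-1/50}\log^2k)\,\|\varphi\|. \tag{11}$$
The rank-one resolvent formula gives
$$(w-L_z)^{-1}\varphi=\mathcal R\varphi+\frac{w\,\nu_z(\mathcal R\varphi)}{\Phi(w)}\,\mathcal R\rho,\qquad\Phi(w)=w-\nu_z(w\mathcal R\rho).$$

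By (11), $\Phi(w)=w-\Lambda(z)+o(1)$ uniformly. By Rouché's theorem, $\Phi$ has exactly one zero in $|w|\ge1/4$. This zero is simple, is analytic in $z$, and equals $\Lambda(z)+o(1)$. It is real when $z$ is real. Write it as $e^{\psi(z)}$. Cauchy's estimate gives $\Phi'=1+o(1)$ there.

Integrate $w^n(w-L_z)^{-1}$ around the spectrum and move the contour to $|w|=1/2$. This gives
$$L_z^n=e^{n\psi(z)}\Pi_z+O(2^{-n}\log^4k) \tag{12}$$
in operator norm. The residue $\Pi_z$ has rank one and norm $O(\log^4k)$.

Let $z\in[0,B]$, and let $\varphi$ be a probability density with $\|\varphi\|\le\log^5k$. The formula for the residue and (11) give
$$\int\Pi_z\varphi=\frac{\nu_z(\varphi)}{\Lambda(z)}+o(1)\ge\frac{e^{-B}}2. \tag{13}$$

**Conclusion of the proof.** At $z=0$ we have $\int T^n\varphi=2^n\int\varphi$. Together with (12) and (13), this shows that $e^{\psi(0)}=2$ and $\Pi_0\varphi=h\int\varphi$. Here $h=\lim_n2^{-n}T^n1$ is a probability density of norm $O(\log^4k)$. This proves claim 2.

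Uniformly over typical MDPs, $\psi\to\psi_\infty$ on the complex neighborhood. The derivatives therefore converge on its compact subsets. For large $k$ there is thus a point $\beta=\beta_\infty+o(1)$ with $\psi(\beta)=\beta\psi'(\beta)$. Set $v=\psi'(\beta)=v_\infty+o(1)$. Then $\beta\in[1/B,B]$ and $v\in[0,1-4\alpha]$.

The function $\chi(s)=\psi(\beta+s)-(\beta+s)v$ satisfies
$$\chi(s)=\tfrac12\psi''(\beta)s^2+O(|s|^3),$$
where $\psi''(\beta)$ lies between two positive absolute constants. Since $\mathcal L_s=e^{-(\beta+s)v}L_{\beta+s}$, applying (12) at small real and imaginary $s$ proves claim 1. Applying (12) and (13) with $z=\beta$ and $\varphi=h$ proves claim 3. ∎
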